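\documentclass{amsart}

\usepackage{amssymb,amsthm,enumitem}
\usepackage[round,comma]{natbib}
\usepackage[margin=1.3in]{geometry}

\newcommand{\model}{\mathcal{M}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\SBIC}{\overline{\mathrm{sBIC}}}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\title[Finitely many mixture components]{Finitely many mixture components for almost every distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

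\begin{document}

\begin{abstract}
We study selection of the number of mixture components when the data need not come from a mixture. Bayesian procedures and information criteria are then commonly expected to select ever more components as the sample grows. We prove that this behavior is exceptional when the component densities are uniformly smooth and the data have bounded range. In any dimension, almost every distribution has a best Kullback--Leibler approximation, among all finite and infinite mixtures, with finitely many components. After an arbitrary distribution is randomly contaminated at level $\delta$, the expected number of components obeys an entropy bound, which is polylogarithmic in $1/\delta$ for Gaussian mixtures. For strongly identifiable families, and for Gaussian mixtures with covariances bounded below, we show that under almost every distribution the posterior, BIC, the singular BIC and the nonparametric maximum likelihood estimator all settle on this finite number. No upper bound on the number of components is needed. We also determine the marginal likelihoods of finite mixtures and Dirichlet process mixtures up to bounded factors.
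\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Choosing the number of components of a mixture is a basic singular model selection problem. Much is known when the data are drawn from a finite mixture. Under suitable conditions the posterior distribution of the number of components is consistent \citep{nobile,guha}. So is the Bayesian information criterion (BIC) of \citet{schwarz}, even without an upper bound on that number \citep{keribin,gassiat}. The marginal likelihood of an overfitted model is described by the theory of \citet{watanabe}, from which \citet{dp} derived their singular BIC. Their large-sample results concern a finite list of models that contains a true one. In their Remark~4.2 they ask about strong consistency and point to work on unbounded lists.

In a data analysis, such as their fit of Gaussian mixtures to the galaxies data, no model on the list can be expected to be true. One question then comes before any choice of penalty: is there a number of components to be selected at all? The usual answer is no. If each added component improves the approximation, then each model is eventually beaten by a larger one. This expectation is stated by \citet{miller}, and \citet{cai} prove that the posterior diverges when the truth can be approximated arbitrarily well by finite mixtures without being one.

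That hypothesis is mild if components may be arbitrarily narrow. It is restrictive once they are uniformly smooth, as happens under the lower bound on variances that \citet[Section~6.2]{dp} impose to keep the likelihood bounded. Most distributions then lie at a positive distance from all mixtures, and what matters is the structure of the closest mixture. Being at a positive distance does not make that mixture finite.

\begin{example}
\label{ex:intro}
Let $q$ be uniform on the unit disc in $\R^2$. Consider all mixtures of the distributions $\mathcal N(\theta,\sigma^2I)$, $\theta\in\R^2$, with $\sigma^2<1/4$ fixed. By strict concavity, the mixture density that maximizes the expected log-likelihood is unique on the disc. By analyticity it is unique everywhere, and so is its mixing distribution $G$. Thus $G$ is rotation invariant. It is not the point mass at zero, because $q$ has covariance $I/4\succ\sigma^2I$ and splitting that point mass improves the fit. Hence the support of $G$ contains a circle, and every finite mixture can be improved.

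Now replace $q$ by $(1-\delta)q+\delta R$, where $R$ is the random distribution defined in Section~\ref{sec:contam}. We will show that, however small $\delta>0$ is, the best mixture is almost surely finite. Its expected number of components is $O(\log^2(1/\delta))$ as $\delta\to0$, and the posterior concentrates on this number as the sample size grows.
\end{example}

Our main result, Theorem~\ref{thm:finite}, is that the second half of the example describes a general phenomenon. It holds for every distribution $q$ of bounded range, in every dimension, and for general smooth families of components. It uses neither analyticity nor identifiability. Apart from cases where the components span a finite-dimensional space, earlier general finiteness results that we know of concern a one-dimensional component parameter.

The proof views the maximal expected log-likelihood as a convex function of the data-generating distribution. If the best mixture needs more than $m$ components, then this function is curved in $m$ independent directions. The total curvature of a convex function is limited by the volume of its set of gradients. Here the gradients are logarithms of mixture densities, which form a very thin set. Distributions that need many components are therefore rare.

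Section~\ref{sec:background} fixes notation and reviews earlier work. In Section~\ref{sec:finite} we prove finiteness, and show that the best mixture is almost always stable under small changes of the distribution. Section~\ref{sec:large} derives strong consistency of information criteria and of the posterior. Section~\ref{sec:appl} treats Gaussian mixtures with unknown covariances and Dirichlet process mixtures. Limitations are discussed in Section~\ref{sec:conclusion}.

\section{Background}
\label{sec:background}

The observations take values in a compact box, which we scale to be $\Y=[-1,1]^p$. Let $\nu$ be the uniform distribution on $\Y$, and let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(\nu)$. The component densities $f_\theta$ are indexed by $\Theta\subseteq\R^r$, a product of closed intervals of positive, possibly infinite, length. Only their restrictions to $\Y$ matter, and these need not integrate to one. For a probability measure $G$ on $\Theta$, put $f_G=\int f_\theta\,dG(\theta)$. The model $\model_i$ comprises the $f_G$ for which $G$ is supported on at most $i$ points. We use the following assumptions.

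\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} The function $(y,\theta)\mapsto f_\theta(y)$ is positive and infinitely differentiable on a neighborhood of $\Y\times\Theta$.
\item\label{A2} If $\Theta$ is unbounded, then $\sup_{y\in\Y}f_\theta(y)\to0$ as $|\theta|\to\infty$.
\item\label{A3} For any finite set of distinct points $\theta\in\Theta$, the functions $f_\theta$, $\partial_lf_\theta$ and $\partial_l\partial_{l'}f_\theta$, $1\le l\le l'\le r$, are jointly linearly independent on $\Y$. Derivatives are taken in $\theta$.
\end{enumerate}

Assumptions \ref{A1} and \ref{A2} are in force through Section~\ref{sec:large}. Assumption \ref{A3} is the strong identifiability of \citet{chen}, and is needed only in Theorem~\ref{thm:nondeg}.

By \ref{A2}, there are a compact set $\Theta_0\subseteq\Theta$ and a point $\theta^\circ\in\Theta_0$ with
\begin{equation}
\label{eq:tail}
f_\theta\le \tfrac12 f_{\theta^\circ}\quad\text{on $\Y$, for all }\theta\in\Theta\setminus\Theta_0 .
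\end{equation}
Moving mass from outside $\Theta_0$ to $\theta^\circ$ increases a mixture density everywhere on $\Y$. Likelihoods may thus be maximized over the weakly compact set $\mathcal G$ of probability measures on $\Theta_0$. For a finite signed measure $Q$ on $\Y$, define
\begin{equation}
\label{eq:Phi}
\Phi(Q)=\max_{G\in\mathcal G}\int\log f_G\,dQ .
\end{equation}
As a maximum of linear functions, $\Phi$ is convex.

\begin{definition}
A \emph{projection} of a distribution $q$ on $\Y$ is a probability measure $G$ on $\Theta$ that maximizes $\int\log f_G\,dq$. The \emph{order} $\ord(q)\in\{1,2,\dots,\infty\}$ is the smallest number of support points of a projection.
\end{definition}

If $\ord(q)=j<\infty$, then $\model_j$ takes over the role of the smallest true model. The set $\{q:\ord(q)\le m\}$ is weakly closed, since it is the set where the maximum over $\model_m$ equals $\Phi$.

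We recall the optimality criterion of \citet{lindsay}. Given $q$ and $G$, let
\begin{equation}
\label{eq:psi}
\psi(\theta)=1-\int\frac{f_\theta}{f_G}\,dq .
\end{equation}
The derivative of the concave objective at $G$ in the direction of a point mass at $\theta$ is $-\psi(\theta)$. So $G$ is a projection if and only if $\psi\ge0$ on $\Theta$. In that case $\psi$ vanishes on the support of $G$, because $\int\psi\,dG=0$.

If $r=1$ and $\psi$ is analytic and not identically zero, then it has finitely many zeros in $\Theta_0$. This classical argument is used in rate-distortion theory \citep{rose}, and \citet{pw} count zeros to show that the univariate Gaussian nonparametric maximum likelihood estimator has $O(\log n)$ atoms for subgaussian mixtures. \citet{ps} prove nondegeneracy of that estimator for generic samples. For $r\ge2$ the zeros of $\psi$ need not be isolated, as Example~\ref{ex:intro} shows, and the argument fails. \citet[Section~4.3]{guha} obtain posterior contraction rates under misspecification by assuming that the projection is finite. \citet[Section~2.4]{nguyen} show that information criteria select one of the best orders in a bounded list, and leave selection of the smallest one open.

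Several known ideas enter our proofs. The divergence of a least squares projection counts the dimension of a face \citep{meyer}, and the distribution of this dimension is governed by intrinsic volumes \citep{almt}. Theorem~\ref{thm:finite} is an infinite-dimensional likelihood counterpart of these facts. We believe that random reweighting of a finite sample has also been proposed recently to obtain sparse multivariate estimators, and we claim no priority for the idea that noise produces sparsity. Generic nondegeneracy is known for finite-dimensional semialgebraic optimization \citep{dil}. That nondegeneracy makes the support of an optimal measure stable is known in sparse deconvolution \citep{duval}.

Throughout, $c$ and $C$ are positive constants that may change from line to line, and $\asymp$ denotes equality up to such factors.

\section{Finite order for almost every distribution}
\label{sec:finite}

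\subsection{Random contamination}
\label{sec:contam}

There is no Lebesgue measure on the set of distributions. As in the theory of prevalence \citep{hsy} and in smoothed analysis \citep{st}, we give meaning to `almost every' by perturbing an arbitrary distribution at random.

Let $e_k$, $k\in\mathbb N_0^p\setminus\{0\}$, be the nonconstant products of Legendre polynomials, normalized in $L^2(\nu)$. Together with the constant $1$ they form an orthonormal basis, and $\|e_k\|_\infty=\prod_l(2k_l+1)^{1/2}$. Fix any $\beta>3p/2$ and let $a_k=a|k|^{-\beta}$, with $a>0$ so small that
\begin{equation}
\label{eq:ak}
\sum_k a_k\|e_k\|_\infty\le\tfrac12 .
\end{equation}
Let $U_k$ be independent and uniform on $[-1,1]$. Let $R$ be the random distribution with $\nu$-density $1+\sum_ka_kU_ke_k$. This density lies between $1/2$ and $3/2$, and has any prescribed number of derivatives if $\beta$ is large. Its law does not depend on the mixture model. For a distribution $q$ on $\Y$ and $\delta\in(0,1]$, put
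\begin{equation}
\label{eq:qdelta}
q_\delta=(1-\delta)q+\delta R=(1-\delta)q+\delta\nu+\sum_kt_ke_k\nu,
\qquad t_k=\delta a_kU_k .
\end{equation}

\begin{definition}
\label{def:ae}
A property holds for \emph{almost every distribution} if, for every distribution $q$ on $\Y$ and every $\delta\in(0,1]$, it holds for $q_\delta$ with probability one.
\end{definition}

\subsection{A tail bound for the order}

Let $N(\varepsilon)$ be the least number of balls of radius $\varepsilon$, in the supremum norm on $\Y$, that cover $\{\log f_G:G\in\mathcal G\}$. It is finite by the Arzel\`a--Ascoli theorem.

\begin{theorem}
\label{thm:finite}
There is a constant $C_0$, depending only on the component family and on $(a_k)$, such that for every distribution $q$ on $\Y$ and all $\delta\in(0,1]$, $\varepsilon>0$ and $m\ge1$,
\begin{equation}
\label{eq:main}
\Pr\big(\ord(q_\delta)>m\big)\;\le\;\frac{N(\varepsilon)}{m!}
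\left(\frac{C_0\sqrt\varepsilon}{\delta}\right)^{m}.
\end{equation}
In particular, almost every distribution has finite order.
\end{theorem}

We use two standard facts about a convex function $g:\R^m\to\R$, for which see \citet[Section~4]{mccann}. First, by Alexandrov's theorem, $g$ has a second-order Taylor expansion at almost every point, with a positive semidefinite Hessian $\nabla^2g$. Second, $\nabla g$ maps the measure $\det\nabla^2g(s)\,ds$ to Lebesgue measure restricted to a subset of the range of $\nabla g$. Hence, if the gradient lies in a compact set $\Lambda$ wherever it exists, then
\begin{equation}
\label{eq:MA}
\int_{\R^m}\det\nabla^2g(s)\,ds\le\vol(\Lambda).
\end{equation}

For a finite set $S$ of indices $k$, consider the convex function
\begin{equation}
\label{eq:gS}
s\mapsto\Phi\Big(q_\delta+\sum_{k\in S}s_ke_k\nu\Big),\qquad s\in\R^S .
\end{equation}
Conditioning on $(t_k)_{k\notin S}$ shows that it almost surely has a second-order expansion at $s=0$. Let $J_S$ be its Hessian there. We work on the event of probability one on which all the countably many $J_S$ exist.

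The proof of Theorem~\ref{thm:finite} has three steps. A large order provides many directions in which a projection can be moved (Proposition~\ref{prop:directions}). These directions force a weighted sum of the determinants of the $J_S$ to be large (Proposition~\ref{prop:lower}). On average, however, the determinants are small (Proposition~\ref{prop:upper}).

\begin{proposition}
\label{prop:directions}
Let $G$ be a projection of a distribution $Q$, and define the linear space
\[
T=\left\{\frac1{f_G}\int\chi(\theta)f_\theta\,dG(\theta)\;:\;
\chi\text{ bounded and measurable},\ \int\chi\,dG=0\right\}
\]
of smooth functions on $\Y$. Every $u\in T$ satisfies $\int u\,dQ=0$, and $\ord(Q)\le\dim T+1$.
\end{proposition}

\begin{proof}
If $u$ is given by $\chi$, then $\int u\,dQ=\int\chi(1-\psi)\,dG=0$, because $\psi$ vanishes on the support of $G$.

Suppose that $\dim T<\infty$. The space $V=f_G\cdot(T+\R)$ has dimension at most $\dim T+1$ and is therefore closed in $C(\Y)$. It contains $\int\chi f_\theta\,dG$ for every bounded $\chi$. Averaging over shrinking balls shows that it contains $f_\theta$ for every $\theta$ in the support of $G$. These $f_\theta$ form a compact subset of the affine space $\{v\in V:\int v/f_G\,dQ=1\}$, whose dimension is at most $\dim T$. By Carath\'eodory's theorem, their barycenter $f_G$ is a convex combination of at most $\dim T+1$ of them.
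\end{proof}

For the next step we need decay of Legendre coefficients. The operator $-\sum_l\partial_{y_l}(1-y_l^2)\partial_{y_l}$ is symmetric on smooth functions on $\Y$, and $e_k$ is an eigenfunction with eigenvalue at least $|k|^2$. So $|\langle u,e_k\rangle|\le C_d\|u\|_{C^{2d}}|k|^{-2d}$ for every smooth $u$ and every $d$. In particular, the Legendre series of $u$ converges uniformly. By \ref{A1}, the functions $\log f_G$, $G\in\mathcal G$, are bounded in each $C^{2d}(\Y)$. Thus
\[
b_k=\max_{G\in\mathcal G}|\langle\log f_G,e_k\rangle|
\]
decays faster than any power of $|k|$. The weights $\omega_k=\|e_k\|_\infty/a_k$ grow only polynomially, so
\begin{equation}
\label{eq:C0}
C_0:=1+\sum_k\frac{\omega_k\sqrt{b_k}}{a_k}<\infty .
\end{equation}

\begin{proposition}
\label{prop:lower}
If $\ord(q_\delta)>m$, then
\[
\sum_{|S|=m}\Big(\prod_{k\in S}\omega_k\Big)\det J_S\;\ge\;1 .
\]
\end{proposition}

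\begin{proof}
Write $Q=q_\delta$ and let $G$ be a projection of $Q$. Since $Q\ge\delta\nu/2$, the inner product of $L^2(Q)$ is definite on continuous functions. By Proposition~\ref{prop:directions}, there are $u_1,\dots,u_m\in T$ that are orthonormal in $L^2(Q)$. Put
\[
v_k=\big(\langle u_1,e_k\rangle,\dots,\langle u_m,e_k\rangle\big)^\top\in\R^m .
\]

For a unit vector $x\in\R^m$, the function $u=\sum_lx_lu_l$ has mean zero and variance one under $Q$. By the Cauchy--Schwarz inequality and \eqref{eq:ak},
\[
1\le\|u-\langle u,1\rangle\|_\infty^2
\le\Big(\sum_k|x^\top v_k|\,\|e_k\|_\infty\Big)^2
\le\sum_k\omega_k(x^\top v_k)^2 .
\]
The convergent series $\sum_k\omega_kv_kv_k^\top$ thus has all eigenvalues at least one. Let $V_S$ be the matrix with columns $v_k$, $k\in S$. Applying the Cauchy--Binet formula to partial sums gives
\begin{equation}
\label{eq:CB}
1\le\det\Big(\sum_k\omega_kv_kv_k^\top\Big)
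=\sum_{|S|=m}\Big(\prod_{k\in S}\omega_k\Big)\det(V_S^\top V_S).
\end{equation}

It remains to show that $J_S\succeq V_S^\top V_S$. For $s\in\R^S$, put $e_s=\sum_{k\in S}s_ke_k$ and $u_s=\sum_l(V_Ss)_lu_l$. Then
\[
\int u_s\,dQ=0,\qquad \int u_s^2\,dQ=\langle u_s,e_s\rangle=|V_Ss|^2 .
\]
Let $\chi_l$ be a function that defines $u_l$. For small $s$, the measure $(1+\sum_l(V_Ss)_l\chi_l)G$ belongs to $\mathcal G$, and its mixture density is $(1+u_s)f_G$. Inserting it in \eqref{eq:Phi} and expanding $\log(1+u_s)$, we obtain
\begin{align*}
\Phi(Q+e_s\nu)&\ge\int\big[\log f_G+\log(1+u_s)\big]\,d(Q+e_s\nu)\\
&=\Phi(Q)+\langle\log f_G,e_s\rangle+\tfrac12|V_Ss|^2+O(|s|^3).
\end{align*}
The two sides agree at $s=0$. Their gradients at zero must then agree too, and their Hessians satisfy $J_S\succeq V_S^\top V_S$. The claim follows from \eqref{eq:CB}.
\end{proof}

\begin{proposition}
\label{prop:upper}
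For every finite set $S$ and every $\varepsilon>0$,
\[
\E\det J_S\le N(\varepsilon)\prod_{k\in S}\frac{\sqrt{\varepsilon b_k}}{\delta a_k}.
\]
\end{proposition}

\begin{proof}
Condition on $(t_k)_{k\notin S}$ and view $\Phi(q_\delta)$ as a convex function $g$ of $(t_k)_{k\in S}$, defined on all of $\R^S$. It is an attained maximum of affine functions whose slopes form the compact set
\[
\Lambda=\big\{(\langle\log f_G,e_k\rangle)_{k\in S}:G\in\mathcal G\big\}.
\]
Wherever $g$ is differentiable, its gradient is the slope of a maximizing affine function and so lies in $\Lambda$. The vector $(t_k)_{k\in S}$ is uniform on a box of volume $\prod_{k\in S}2\delta a_k$. By \eqref{eq:MA},
\[
\E\det J_S\le\vol(\Lambda)\Big/\prod_{k\in S}2\delta a_k .
\]
Since $|\langle u,e_k\rangle|\le\|u\|_\infty$, the set $\Lambda$ is covered by $N(\varepsilon)$ cubes of side $2\varepsilon$. It also lies in $\prod_{k\in S}[-b_k,b_k]$. Hence $\vol(\Lambda)\le N(\varepsilon)\prod_{k\in S}2\min(\varepsilon,b_k)$, and $\min(\varepsilon,b_k)\le\sqrt{\varepsilon b_k}$.
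\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
By Proposition~\ref{prop:lower}, Markov's inequality and Proposition~\ref{prop:upper},
\[
\Pr\big(\ord(q_\delta)>m\big)
\le N(\varepsilon)\sum_{|S|=m}\prod_{k\in S}\frac{\omega_k\sqrt{\varepsilon b_k}}{\delta a_k}
\le\frac{N(\varepsilon)}{m!}\Big(\sum_k\frac{\omega_k\sqrt{\varepsilon b_k}}{\delta a_k}\Big)^m .
\]
With \eqref{eq:C0} this gives \eqref{eq:main}. For fixed $\varepsilon$, the bound tends to zero as $m\to\infty$.
\end{proof}

\subsection{The size of the order}

Letting $\varepsilon$ depend on $\delta$ shows that the order is at most the effective dimension of the class of all mixtures, at a resolution polynomial in $\delta$.

\begin{corollary}
\label{cor:entropy}
For every distribution $q$ on $\Y$ and every $\delta\in(0,1/2]$,
\[
\E\ord(q_\delta)\le 3+\frac{\log N(\delta^4/C_0^2)}{\log(1/\delta)} .
\]
\end{corollary}

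\begin{proof}
For $\varepsilon=\delta^4/C_0^2$ we have $\Pr(\ord(q_\delta)>m)\le N(\varepsilon)\delta^m$ for all $m\ge0$. Let $m_0=\lceil\log N(\varepsilon)/\log(1/\delta)\rceil$. The tail probabilities sum to at most $m_0+\sum_{m\ge m_0}\delta^{m-m_0}\le m_0+2$.
\end{proof}

Suppose that all $f_\theta$, $\theta\in\Theta_0$, are within $\varepsilon$ of a linear space of dimension $d(\varepsilon)$ in the supremum norm. The same is then true of all $f_G$, $G\in\mathcal G$. These functions are bounded above and away from zero, so a volume comparison gives, for small $\varepsilon$,
\begin{equation}
\label{eq:cover}
\log N(C\varepsilon)\le d(\varepsilon)\log(C/\varepsilon).
\end{equation}
The next example shows that the rate in Corollary~\ref{cor:entropy} cannot be improved in general.

\begin{example}
Take $\Theta=[-1/2,1/2]^p$ and the $\nu$-densities given by the Legendre generating function,
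\[
f_\theta(y)=\prod_{l=1}^p(1-2y_l\theta_l+\theta_l^2)^{-1/2}
=1+\sum_k\theta^k\frac{e_k(y)}{\|e_k\|_\infty}.
\]
Truncating the series gives $d(\varepsilon)\le C\log^p(1/\varepsilon)$. Thus $\E\ord(q_\delta)\le C\log^p(1/\delta)$ for all $q$ and all $\delta\le1/2$.

Now let $q=f_{G_0}\nu$ with $G_0$ uniform on $\Theta$, and let $G$ be a projection of $q_\delta$. Comparing $G$ with $G_0$ gives
\[
(1-\delta)\int\log(f_{G_0}/f_G)\,dq\le\delta\int\log(f_G/f_{G_0})\,dR\le C\delta .
\]
By Pinsker's inequality and the series, $|\int\theta^k\,d(G-G_0)|\le C\|e_k\|_\infty^2\sqrt\delta$. If $G$ has fewer than $m^p$ support points, then some polynomial $P$ of degree less than $m$ in each variable vanishes on them and has $\int P^2\,dG_0=1$. Expanding $P$ in the Legendre polynomials of $\Theta$ shows that its monomial coefficients have absolute sum at most $C^m$. Hence $1=\int P^2\,d(G_0-G)\le C^m\sqrt\delta$. It follows that $\ord(q_\delta)\ge c\log^p(1/\delta)$ for every realization of $R$.
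\end{example}

\subsection{Nondegeneracy}

Finite order alone does not ensure that the empirical distribution of a large sample has the same order. For this we need a stability property. Call a coordinate of $\theta\in\Theta$ \emph{bound} if it is an endpoint of its interval, and \emph{free} otherwise. The \emph{face} of $\theta$ is obtained by fixing the bound coordinates and letting the free ones range over the interiors of their intervals.

\begin{definition}
A distribution $q$ is \emph{nondegenerate} if it has a projection with finitely many distinct atoms $\theta_1,\dots,\theta_j$ and positive weights $\alpha_1,\dots,\alpha_j$ such that, with $\psi$ as in \eqref{eq:psi}:
\begin{enumerate}[label=(N\arabic*)]
\item\label{N1} $\psi$ is positive on $\Theta\setminus\{\theta_1,\dots,\theta_j\}$;
\item\label{N2} at each $\theta_h$, the Hessian of $\psi$ in the free coordinates is positive definite, and the derivative of $\psi$ in each bound coordinate is nonzero;
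\item\label{N3} $f_{\theta_1},\dots,f_{\theta_j}$ are linearly independent in $L^2(q)$.
\end{enumerate}
\end{definition}

The projection is then unique, and $\ord(q)=j$. Indeed, by strict concavity all projections have the same mixture density $q$-almost everywhere, and hence the same $\psi$. Condition \ref{N1} confines their supports to the $j$ atoms, and \ref{N3} determines the weights.

\begin{theorem}
\label{thm:nondeg}
Under \ref{A1}--\ref{A3}, almost every distribution is nondegenerate.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:finite}, $q_\delta$ almost surely has a finitely supported projection $G$. Condition \ref{N3} follows from \ref{A3} and $q_\delta\ge\delta\nu/2$. For the other two conditions we count equations.

Fix the number $j$ of atoms and their faces, for which there are countably many choices. The unknowns in $G$ are $\alpha_1,\dots,\alpha_{j-1}$ and the free coordinates of the atoms. A projection satisfies equally many equations:
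\begin{equation}
\label{eq:stationary}
\psi(\theta_h)=0\quad(h<j),\qquad
\partial_l\psi(\theta_h)=0\quad(h\le j,\ l\text{ free for }\theta_h).
\end{equation}
Since $\psi\ge0$, a failure of \ref{N1} or \ref{N2} takes one of three forms.
\begin{enumerate}[label=(\roman*)]
\item There is a further zero $\theta_0$ of $\psi$, in a face of dimension $d$. This adds $d$ unknowns and the $d+1$ equations $\psi(\theta_0)=0$ and $\partial_l\psi(\theta_0)=0$, $l$ free.
\item At an atom, the derivative in a bound coordinate vanishes. This adds one equation.
\item At an atom $\theta_h$ with $d\ge1$ free coordinates, the Hessian annihilates a unit vector $x\in\R^d$. This adds $d-1$ unknowns and the $d$ equations $\sum_{l'}x_{l'}\partial_l\partial_{l'}\psi(\theta_h)=0$.
\end{enumerate}
In each case we obtain a system
\begin{equation}
\label{eq:system}
\int w_i(y,\gamma)\,dq_\delta(y)=c_i,\qquad i=1,\dots,M+1,
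\end{equation}
with constants $c_i\in\{0,1\}$, smooth functions $w_i$, and an unknown $\gamma$ in an $M$-dimensional manifold.

For every $\gamma$, the functions $1,w_1,\dots,w_{M+1}$ are linearly independent on $\Y$. To see this, multiply them by $f_G$ and apply \ref{A3}. The constant becomes $f_G$, which is the only one of the products that involves $f_{\theta_j}$. In case (iii), a nontrivial combination of the new functions, with coefficients $z_l$, is a second derivative with coefficient matrix $(zx^\top+xz^\top)/2\ne0$.

The matrix $(\langle w_i(\cdot,\gamma),e_k\rangle)_{i,k}$ therefore has rank $M+1$, and some set $S$ of $M+1$ columns forms an invertible matrix. Fix $S$, restrict $\gamma$ to the open set where this matrix is invertible, and condition on $(t_k)_{k\notin S}$. By \eqref{eq:qdelta}, the system \eqref{eq:system} is linear in $(t_k)_{k\in S}$ and determines this vector as a smooth function of $\gamma$. The smooth image of an $M$-dimensional manifold is a null set in $\R^{M+1}$. The set of sequences $(t_k)$ for which such a solution exists is $\sigma$-compact, and by Fubini's theorem it has probability zero. A countable union over all choices completes the proof.
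\end{proof}

For a nondegenerate $q$, let $F_h$ be the face of $\theta_h$. Let $A_1,\dots,A_j$ be the partition of $\Theta$ according to the nearest atom, with ties broken by index.

\begin{proposition}
\label{prop:stable}
Let $q$ be nondegenerate of order $j$. Every distribution $Q$ in some weak neighborhood of $q$ is nondegenerate of order $j$. Its atoms $\theta_h(Q)\in F_h$ and its weights converge to those of $q$ as $Q\to q$. Uniformly over the neighborhood, the function \eqref{eq:psi} for $Q$ and its projection satisfies
\begin{equation}
\label{eq:growth}
\psi_Q(\theta)\asymp\min\big\{1,\ |\theta-\theta_h(Q)|^2+\dist(\theta,F_h)\big\},
\qquad\theta\in A_h .
\end{equation}
\end{proposition}

\begin{proof}
Parametrize the mixing distributions $G_\gamma$ with one atom in each $F_h$ by $j-1$ weights and the free coordinates. Let $G=G_{\gamma_0}$ be the projection of $q$. At $\gamma_0$, the negative second derivative of $\int\log f_{G_\gamma}\,dq$ in a direction $(\dot\alpha,\dot\theta)$ is
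\[
\int\frac{\big(\sum_h\dot\alpha_hf_{\theta_h}+\sum_h\alpha_h\dot\theta_h^\top\nabla f_{\theta_h}\big)^2}{f_G^2}\,dq
+\sum_h\alpha_h\dot\theta_h^\top\nabla^2\psi(\theta_h)\dot\theta_h ,
\]
where we used \eqref{eq:stationary}. By \ref{N2} and \ref{N3}, this quadratic form is positive definite.

As $Q\to q$ weakly, $\int\log f_{G_\gamma}\,dQ$ converges locally uniformly in $\gamma$, together with its derivatives. So it has a local maximizer $\gamma(Q)\to\gamma_0$. Let $\psi_Q$ be the function \eqref{eq:psi} for $Q$ and $G_{\gamma(Q)}$. Stationarity in the weights makes the values of $\psi_Q$ at the atoms equal. They are zero because their weighted average is zero. Stationarity in the atoms makes the free derivatives of $\psi_Q$ vanish there.

On compact sets, $\psi_Q\to\psi$ in $C^2$. On a fixed small ball about $\theta_h$, the free Hessian of $\psi_Q$ is therefore uniformly positive definite, and the inward derivatives in the bound coordinates are uniformly positive. Moving from $\theta_h(Q)$ first along $F_h$ and then perpendicular to it proves \eqref{eq:growth} on the ball. On the rest of $\Theta_0$ we have $\psi_Q\ge c$ by \ref{N1}. Outside $\Theta_0$, \eqref{eq:tail} gives $1-\psi_Q(\theta)\le(1-\psi_Q(\theta^\circ))/2\le1/2$. Since $\psi_Q\le1$, this proves \eqref{eq:growth} everywhere. In particular $\psi_Q\ge0$, so $G_{\gamma(Q)}$ is a projection, and it satisfies \ref{N1} and \ref{N2}. Condition \ref{N3} follows from convergence of the Gram matrix.
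\end{proof}

Under \ref{A3}, the nondegenerate distributions thus form a weakly open set that is dense in total variation. They are generic in the topological sense as well as in the sense of Definition~\ref{def:ae}.

\section{Large-sample properties}
\label{sec:large}

This section concerns an arbitrary nondegenerate distribution. By Theorem~\ref{thm:nondeg}, its results hold for almost every distribution when the components are strongly identifiable.

\subsection{Setup and assumptions}

Let $\mathbf Y_n=(Y_1,\dots,Y_n)$ be the first $n$ terms of an independent sequence drawn from a nondegenerate $q$ of order $j$. Write $\ell_n(G)=\sum_{l\le n}\log f_G(Y_l)$, and let $\hat\ell_i$ be its maximum over $\model_i$. In model $\model_i$, let the weights have a symmetric Dirichlet prior with parameter $\phi>0$. Let the atoms be independent of the weights and of each other, with a distribution $H$ that has a continuous positive density on $\Theta$. The marginal likelihood $L(\model_i)$ is the prior expectation of $e^{\ell_n(G)}$. The prior model probabilities $P(\model_i)$, $i\ge1$, are arbitrary positive numbers that sum to one.

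Almost surely, the empirical distribution $P_n$ converges weakly to $q$. We fix such a sample path and take $n$ large. Constants do not depend on $n$. Proposition~\ref{prop:stable} applies to $Q=P_n$. With $\hat\psi=\psi_{P_n}$ and
\[
\rho_h=r-\tfrac12\dim F_h ,
\]
it yields the following three facts, on which the rest of the section rests.

\begin{enumerate}[label=(B\arabic*)]
\item\label{B1} Over all mixing distributions, $\ell_n$ has a unique maximizer $\hat G$, with exactly $j$ atoms $\hat\theta_h$ and weights $\hat\alpha_h\ge c$. We have $0\le\hat\psi\le1$, $f_{\hat G}\ge c$ and $\sup_\theta\|f_\theta\|_\infty\le C$. The Gram matrix of the $f_{\hat\theta_h}$ in $L^2(P_n)$ has eigenvalues at least $c$.
\item\label{B2} For $\theta\in A_h$, we have $\|f_\theta-f_{\hat\theta_h}\|_\infty^2\le C\hat\psi(\theta)$.
\item\label{B3} For $s\ge0$, we have $\int_{A_h}e^{-s\hat\psi}\,dH\asymp(1+s)^{-\rho_h}$.
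\end{enumerate}

Here \ref{B2} follows from \eqref{eq:growth} because $f_\theta$ is bounded and locally Lipschitz in $\theta$. In \ref{B3}, each free coordinate contributes a factor $(1+s)^{-1/2}$ and each bound coordinate a factor $(1+s)^{-1}$.

The next result controls the likelihood of all mixtures at once, whatever their number of components. Define
\[
D_n(G)=\int\hat\psi\,dG+\sum_{h=1}^j\big(G(A_h)-\hat\alpha_h\big)^2 .
\]

\begin{proposition}
\label{prop:lik}
Every probability measure $G$ on $\Theta$ satisfies $\hat\ell_j-\ell_n(G)\ge cnD_n(G)$. If $D_n(G)\le c$, then also $\hat\ell_j-\ell_n(G)\le CnD_n(G)$.
\end{proposition}

\begin{proof}
Write $D_n(G)=x+w$ with $x=\int\hat\psi\,dG$. The function $g=f_G/f_{\hat G}-1$ takes values in $(-1,C]$ and has $\int g\,dP_n=-x$. Hence
\begin{equation}
\label{eq:exact}
\frac{\hat\ell_j-\ell_n(G)}n=x+\int\big[g-\log(1+g)\big]\,dP_n .
\end{equation}
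The integrand is at least $cg^2$, and it is at most $g^2$ where $|g|\le1/2$. Now
\[
f_G-f_{\hat G}=\sum_h\big(G(A_h)-\hat\alpha_h\big)f_{\hat\theta_h}
+\sum_h\int_{A_h}(f_\theta-f_{\hat\theta_h})\,dG .
\]
By \ref{B2} and Jensen's inequality, the second sum is at most $C\sqrt x$ in absolute value. With \ref{B1}, this gives $\|g\|_\infty^2\le C(x+w)$ and $w\le C(x+\int g^2\,dP_n)$. Both claims follow from \eqref{eq:exact}.
\end{proof}

\subsection{Consistency}

For mixtures, \citet[Section~6.3]{dp} base the singular BIC on the coefficients
\[
\bar\lambda^\kappa_{il}=\tfrac12\big[lr+l-1+(i-l)\kappa\big],\qquad l\le i ,
\]
with a parameter that we take in $0<\kappa\le r+1$. Put $L'_{il}=e^{\hat\ell_i}n^{-\bar\lambda_{il}^\kappa}$. Their criterion is $\SBIC_\kappa(\model_i)=\log L'_i$, where $(L'_i)$ is the unique positive solution of
\begin{equation}
\label{eq:sbic}
L'_i=\frac{\sum_{l\le i}L'_{il}L'_l}{\sum_{l\le i}L'_l},\qquad i\ge1 .
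\end{equation}

\begin{theorem}
\label{thm:consistent}
Let $q$ be nondegenerate of order $j$. With probability one, the following hold for all large $n$.
\begin{enumerate}[label=(\roman*)]
\item The nonparametric maximum likelihood estimator is unique and has exactly $j$ atoms.
\item If $\mathrm{pen}_n(i)\ge0$ is strictly increasing in $i$ and $\mathrm{pen}_n(j)=o(n)$, then $j$ is the unique maximizer of $\hat\ell_i-\mathrm{pen}_n(i)$ over all $i\ge1$. This covers AIC and BIC.
\item The unique maximizer of $\SBIC_\kappa(\model_i)$ over all $i\ge1$ is $j$. For each fixed $i\ge j$, we have $\SBIC_\kappa(\model_i)=\log L'_{ij}+o(1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) is contained in \ref{B1}. It implies that $\hat\ell_i=\hat\ell_j$ for all $i\ge j$. A mixing distribution with fewer than $j$ atoms leaves some $A_h$ empty and has $D_n(G)\ge c$. By Proposition~\ref{prop:lik}, $\hat\ell_i\le\hat\ell_j-cn$ for $i<j$. This proves (ii).

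By \eqref{eq:sbic}, each $L'_i$ is an average of the $L'_{il}$. Hence $L'_l/L'_j$ is exponentially small for $l<j$. For $i\ge j$,
\[
L'_{il}/L'_{ij}=n^{(j-l)(r+1-\kappa)/2} .
\]
This ratio does not depend on $i$. It is at most one for $l\ge j$, and lies between one and a power of $n$ for $l<j$. Therefore $L'_j\ge L'_{jj}$, and $L'_i\le L'_{ij}(1+o(1))$ uniformly in $i\ge j$. Since $L'_{ij}=L'_{jj}n^{-(i-j)\kappa/2}$, we obtain $\sup_{i\ne j}L'_i=o(L'_j)$. For fixed $i\ge j$, the weight of the index $l=j$ in \eqref{eq:sbic} thus tends to one, which gives $L'_i\ge L'_{ij}(1-o(1))$.
\end{proof}

\begin{remark}
The weights and free coordinates of $\hat G$ are a consistent root of smooth estimating equations with nonsingular derivative, by the proof of Proposition~\ref{prop:stable}. They are therefore $\sqrt n$-consistent and asymptotically normal. Although it is defined over all mixing distributions, the estimator behaves like a parametric one.
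\end{remark}

\subsection{Connection to marginal likelihood}

Put
\[
\lambda=\frac{j-1}2+\sum_{h=1}^j\rho_h,\qquad \rho=\min_h\rho_h,\qquad
\eta_x(s)=\begin{cases}s^{-\min(\phi,x)}&\text{if }x\ne\phi,\\ s^{-\phi}\log s&\text{if }x=\phi.\end{cases}
\]

\begin{theorem}
\label{thm:bayes}
Let $q$ be nondegenerate of order $j$. With probability one, the posterior on the unbounded list $\model_1,\model_2,\dots$ concentrates on $\model_j$, at the rate
\begin{equation}
\label{eq:post}
1-P(\model_j\,|\,\mathbf Y_n)\asymp\eta_\rho(n).
\end{equation}
Moreover, for each fixed $i\ge j$,
\begin{equation}
\label{eq:marg}
\log L(\model_i)=\hat\ell_i-\lambda\log n+(i-j)\log\eta_\rho(n)+O(1).
\end{equation}
\end{theorem}

\begin{proof}
Let $Z_i(s)$ be the prior expectation of $e^{-sD_n(G)}$ in model $\model_i$. By Proposition~\ref{prop:lik},
\begin{equation}
\label{eq:sandwich}
Z_i(Cn)-e^{-cn}\le L(\model_i)e^{-\hat\ell_j}\le Z_i(cn),
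\end{equation}
with constants that do not depend on $i$.

If $(V_1,\dots,V_m)$ is symmetric Dirichlet with parameter $\phi$, and $x>0$, then for $s\ge2$
\begin{equation}
\label{eq:dir}
\E\prod_{l=1}^m(1+sV_l)^{-x}\asymp s^{-x}\eta_x(s)^{m-1}.
\end{equation}
For the upper bound, assume by symmetry that $V_m\ge1/m$ and integrate each other weight over $[0,1]$. For the lower bound, restrict the other weights to $[0,1/m]$. In both cases use that $\int_0^bv^{\phi-1}(1+sv)^{-x}\,dv\asymp\eta_x(s)$ for fixed $b>0$.

Fix $i$ and decompose $Z_i(s)$ according to the cells $A_h$ that contain the $i$ atoms. Allocations that leave a cell empty contribute at most $e^{-cs}$. This covers all allocations when $i<j$. Consider an allocation with $i_h\ge1$ atoms in $A_h$. The vector $W=(G(A_h))_h$ is Dirichlet with parameters $i_h\phi$. The normalized weights within the cells are symmetric Dirichlet vectors, independent of each other and of $W$. The allocation thus contributes
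\begin{equation}
\label{eq:cells}
\E\Big[e^{-s|W-\hat\alpha|^2}\prod_{h=1}^jB_h(sW_h)\Big],
\end{equation}
where $B_h(s)=\E\prod_{l\le i_h}\int_{A_h}e^{-sV_l\hat\psi}\,dH\le1$. By \ref{B3} and \eqref{eq:dir}, $B_h(s)\asymp s^{-\rho_h}\eta_{\rho_h}(s)^{i_h-1}$. Values of $W$ outside a small ball about $\hat\alpha$ contribute an exponentially small amount to \eqref{eq:cells}. On that ball, the coordinates and the density of $W$ are bounded above and away from zero. So \eqref{eq:cells} is of order $s^{-(j-1)/2}\prod_hB_h(s)$. The largest order arises when all extra atoms lie in a cell with $\rho_h=\rho$. Hence
\[
Z_i(s)\asymp s^{-\lambda}\eta_\rho(s)^{i-j},\qquad i\ge j,
\]
and \eqref{eq:marg} follows from \eqref{eq:sandwich}.

For \eqref{eq:post} we need a bound that is uniform in $i$. Let $X_i=\int\hat\psi\,dG$ under the prior of $\model_i$, so that $Z_i(s)\le\E e^{-sX_i}$. We claim that $\E e^{-sX_i}$ is nonincreasing in $i$. Given $i+1$ components with weights $V_l$, let $X^{(l)}$ be the integral of $\hat\psi$ after deleting component $l$ and renormalizing. Then $X^{(l)}$ is distributed as $X_i$ and is independent of $V_l$. Moreover,
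\[
X_{i+1}=\sum_{l=1}^{i+1}\frac{1-V_l}{i}\,X^{(l)},
\]
and the coefficients sum to one. The claim follows from Jensen's inequality.

For fixed $i_1$, \ref{B3} and \eqref{eq:dir} give $\E e^{-sX_{i_1}}\asymp s^{-\rho}\eta_\rho(s)^{i_1-1}$. Choose $i_1$ so large that this is $O(s^{-\lambda}\eta_\rho(s))$. The claim then bounds all $Z_i$ with $i\ge i_1$, and we conclude that
\[
\sup_{i>j}L(\model_i)\asymp L(\model_{j+1})\asymp\eta_\rho(n)L(\model_j).
\]
The ratios $L(\model_i)/L(\model_j)$ with $i<j$ are exponentially small. Weighting by the prior model probabilities gives \eqref{eq:post}.
\end{proof}

\begin{remark}
Suppose that all atoms are interior and $\phi\ne r/2$. Theorems~\ref{thm:consistent} and~\ref{thm:bayes} then give $\log L(\model_i)=\SBIC_\kappa(\model_i)+O(1)$ for $i\ge j$, with $\kappa=\min(2\phi,r)$. For true models, the bound that \citet{dp} take from \citet{rm} corresponds to $\kappa=\min(\phi,r/2)$.
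\end{remark}

\section{Applications in mixture modeling}
\label{sec:appl}

\subsection{Gaussian mixtures}

Fix $\sigma>0$. The \emph{location family} comprises the distributions $\mathcal N(\mu,\sigma^2I)$, $\mu\in\R^p$. The \emph{full family} comprises all $\mathcal N(\mu,\Sigma)$ with $\Sigma\succeq\sigma^2I$. For $p=1$ the latter is the family used for the galaxies data by \citet{dp}, with the boundary value of the variance included. It violates \ref{A3}, but it can be reduced to the location family. Projections, orders and priors are defined for it as before.

\begin{theorem}
\label{thm:gauss}
In both families, as $\delta\to0$,
\[
\sup_q\E\ord(q_\delta)=O\left(\Big(\frac{\log(1/\delta)}{\log\log(1/\delta)}\Big)^{p}\right).
\]
Almost every distribution on $\Y$ has the same finite order in the two families, and the conclusions of Theorems~\ref{thm:consistent} and~\ref{thm:bayes} hold for it. The exponents are $\rho_h=p/2$ in the location family and $\rho_h=p(p+2)/2$ in the full family.
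\end{theorem}

\begin{proof}
The location family satisfies \ref{A1} and \ref{A2}. It satisfies \ref{A3} because polynomial multiples of distinct exponentials are linearly independent on any open set. On $\Y\times\Theta_0$, the Taylor polynomial of degree $m-1$ in $y$ approximates $\exp(y^\top\mu/\sigma^2)$ with error at most $C^m/m!$. So \eqref{eq:cover} holds with $d(\varepsilon)\le C(\log(1/\varepsilon)/\log\log(1/\varepsilon))^p$. Corollary~\ref{cor:entropy} and Theorem~\ref{thm:nondeg} now give all claims for the location family.

Let $q$ be nondegenerate for the location family, and let $Q$ be weakly close to $q$. Let $\mu_1,\dots,\mu_j$ be the atoms of its projection, and let $d(x)$ be the distance from $x$ to the nearest one. By \eqref{eq:growth}, $\psi_Q\asymp\min(1,d^2)$. Write $\Sigma=\sigma^2I+\Delta$ and let $X\sim\mathcal N(\mu,\Delta)$. Since $\mathcal N(\mu,\Sigma)$ is the mixture of the $\mathcal N(X,\sigma^2I)$, the function \eqref{eq:psi} for the same mixture in the full family is $\Psi_Q(\mu,\Sigma)=\E\psi_Q(X)$. We claim that
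\begin{equation}
\label{eq:full}
\Psi_Q(\mu,\Sigma)\asymp\min\{1,\ d(\mu)^2+\tr\Delta\}.
\end{equation}

The upper bound follows from $\E d(X)^2\le d(\mu)^2+\tr\Delta$. For the lower bound, let $v^2\ge(\tr\Delta)/p$ be the largest eigenvalue of $\Delta$. Projecting on its eigenvector shows that $d(X)\ge v/(2j)$ with probability at least $1/2$. So $\Psi_Q\ge c\min(1,\tr\Delta)$. This suffices unless $\tr\Delta<d(\mu)^2/8$. In that case Markov's inequality gives $d(X)\ge d(\mu)/2$ with probability at least $1/2$, which proves \eqref{eq:full}.

By \eqref{eq:full} and \ref{N3}, the projection of $Q$ in the location family is also its unique projection in the full family. The two orders therefore agree. In particular they agree almost surely for $q_\delta$, which transfers the bound on the expectation. For $Q=P_n$, we obtain \ref{B1} in the full family. Partition its parameter space by the cell that contains $\mu$. Then \ref{B2} and \ref{B3} follow from \eqref{eq:full}. The exponent is $p/2+p(p+1)/2$, because the volume of $\{\Delta\succeq0:\tr\Delta\le t\}$ is proportional to $t^{p(p+1)/2}$. The proofs of the two theorems used only \ref{B1}--\ref{B3}.
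\end{proof}

For instance, take univariate data, unknown variances bounded below, and a uniform prior on the weights. Under almost every distribution, the posterior probability of all models other than one fixed $\model_j$ is then of exact order $1/n$.

\subsection{Dirichlet process mixtures}

Proposition~\ref{prop:lik} also covers infinite mixtures. Let $G$ have a Dirichlet process prior with base measure $\tau H$, where $\tau>0$, and let $L_\tau$ be the marginal likelihood. Let $K_n$ be the number of clusters among the $n$ observations. Under the prior, $K_n$ grows like $\tau\log n$. For the standard properties of the Dirichlet process used below, see \citet[Chapter~4]{gv}.

\begin{theorem}
\label{thm:dp}
Let $q$ be nondegenerate of order $j$. For the full Gaussian family, let it be so for the location family. With probability one, for all $\tau>0$ and $z>1$,
\[
\log L_\tau=\hat\ell_j-(\lambda+\tau)\log n+O(1)
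\qquad\text{and}\qquad
\sup_n\E\big[z^{K_n}\,\big|\,\mathbf Y_n\big]<\infty .
\]
\end{theorem}

\begin{proof}
Put $\tau_h=\tau H(A_h)>0$. The vector $W=(G(A_h))_h$ is Dirichlet with parameters $\tau_h$. The normalized restrictions $G_h$ of $G$ to the cells are Dirichlet processes, independent of each other and of $W$. So \eqref{eq:sandwich} applies, and the prior expectation of $e^{-sD_n(G)}$ equals \eqref{eq:cells} with $B_h(s)=\E\exp(-s\int\hat\psi\,dG_h)$. The first claim follows as before once we show that $B_h(s)\asymp s^{-\rho_h-\tau_h}$ for $s\ge1$.

By stick-breaking, $G_h$ puts a $\mathrm{Beta}(1,\tau_h)$ weight on one draw from $H(\cdot\,|\,A_h)$ and the remaining weight on an independent copy of $G_h$. With \ref{B3}, this gives
\[
B_h(s)\asymp\int_0^1(1+sv)^{-\rho_h}B_h\big(s(1-v)\big)(1-v)^{\tau_h-1}\,dv .
\]
Since $B_h\ge e^{-1}$ on $[0,1]$, the range $1-v\le1/s$ yields the lower bound. Splitting the integral at $v=1/2$ and using $\rho_h\ge1/2$, we get
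\[
B_h(s)\le Cs^{-\rho_h-\tau_h}\int_0^sB_h(u)u^{\tau_h-1}\,du+Cs^{-1/2}B_h(s/2).
\]
Suppose that $B_h(s)\le C(1+s)^{-x}$. If $0\le x<\tau_h$, the last display improves $x$ to $x+1/2$. If $x>\tau_h$, it gives the exponent $\min(x+1/2,\rho_h+\tau_h)$. We start from $x=0$ and decrease $x$ slightly should it equal $\tau_h$. After finitely many steps we reach $\rho_h+\tau_h$.

The prior probability of a partition of the sample into $K$ clusters of sizes $n_l$ is $\tau^K\prod_l(n_l-1)!/(\tau)_n$, where $(\tau)_n=\tau(\tau+1)\cdots(\tau+n-1)$. Given the partition, the distribution of the data does not involve $\tau$. Therefore
\[
\E\big[z^{K_n}\,\big|\,\mathbf Y_n\big]=\frac{(z\tau)_n\,L_{z\tau}}{(\tau)_n\,L_\tau}.
\]
Since $(z\tau)_n/(\tau)_n\asymp n^{(z-1)\tau}$, the ratio is bounded by the first claim.
\end{proof}

Thus this infinite-dimensional model has a finite learning coefficient, $\lambda+\tau$, and its posterior number of clusters stays bounded in probability.

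\section{Conclusion}
\label{sec:conclusion}

For smooth components and data of bounded range, the selection of a number of components has a finite target under almost every distribution. Under strong identifiability, and for Gaussian mixtures with covariances bounded below, Bayesian model choice and the usual information criteria converge to that target. Their consistency does not require any model to be true.

\subsection*{\rm\em What the order means}

The order counts the components of a best approximation. It need not count subpopulations. In the full Gaussian family, \eqref{eq:full} places every fitted covariance at the lower bound $\sigma^2I$, so the order depends on $\sigma$. Without such a bound our assumptions fail, and the divergence theorem of \citet{cai} applies to a wide class of distributions. Our results also do not say how large the sample must be before the selected order settles. This can be expected to take long when $q$ is close to a degenerate distribution.

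\subsection*{\rm\em Unbounded data}

Some restriction on tails is necessary. Consider the Gaussian location family on $\R^p$ and a distribution $q$ with finite second moments whose density is bounded below by a multiple of a negative power of $1+|y|$. If $G$ is finitely supported and $\theta$ lies outside the convex hull of its atoms, then $f_\theta/f_G$ grows exponentially on an open cone. So $\psi(\theta)=-\infty$, and $G$ is not a projection. No contamination of size $\delta<1$ changes this. We do not know whether, for compact $\Theta$ and $p\ge2$, bounded range can be relaxed to Gaussian tails.

\subsection*{\rm\em Rate-distortion theory}

Theorem~\ref{thm:finite} does not require the $f_\theta$ to be densities. Take $f_\theta(y)=e^{-s\,d(y,\theta)}$ for a smooth distortion measure $d$ and a compact box $\Theta$. Projections are then the optimal reproduction distributions at slope $-s$ of the rate-distortion curve \citep{rose}. For each $s>0$, almost every vector source on a box therefore has a finite optimal reproduction alphabet.

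\end{document}
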